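\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{model}{Model}
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tn}{\widetilde{n}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\supp}{supp}
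\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Sparse PCA Beyond Exact Sparsity:\\ The Minimax Risk for General Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA asks for the top eigenvector $v\in\R^d$ of a covariance matrix, given that $v$ is concentrated on $s$ coordinates. If $v$ is exactly sparse and the eigengap $\gamma$ is constant, then $O(s\log(d/s))$ samples suffice, whether the rest of the covariance is spherical (the spiked identity model) or arbitrary. We determine what happens when a constant fraction $\Delta$ of the squared mass of $v$ may lie elsewhere. The sample complexity of the spiked identity model does not change. For general covariances, we show that the number of samples needed for any nontrivial estimate is
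\[
\Theta\Big(d^{\,1-1/q}\,\big(s\log(d/s)\big)^{1/q}\Big),\qquad q=\left\lceil\frac{\artanh\sqrt\Delta}{\artanh\sqrt\gamma}\right\rceil,
\]
whenever the ratio is not an integer. It therefore jumps from logarithmic to polynomial in $d$ as $\Delta$ passes $\gamma$. More precisely, the minimax risk is a staircase function of the sample size, and we compute the exact height of every step.

We also give a polynomial-time algorithm that attains the minimax risk above the same threshold with $s^2$ in place of $s$. A reduction from the spiked identity model shows that this is optimal under the standard hardness conjecture for that model. Both lower bounds come from a prior on covariance matrices whose marginal likelihood can be computed in closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating the top eigenvector $v$ of a $d\times d$ covariance matrix $\Sigma$ takes on the order of $d$ samples if nothing is known about $v$. Sparse PCA avoids this cost by assuming that $v$ lives on $s\ll d$ coordinates \cite{JL09}. With a constant eigengap, about $s\log d$ samples are then necessary and sufficient \cite{BJNP13,CMW13,VL13}, and about $s^2\log d$ samples suffice in polynomial time \cite{AW09,VCLR13}.

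Much of this theory was first developed for a spherical background, in which all eigenvalues but the first are equal. Kumar, Sarkar, Tian and Zhang \cite{KSTZ26} recently asked how much of it depends on that assumption. They showed that several simple algorithms fail under a general background. They also showed that a restarted form of the truncated power method \cite{YZ13} succeeds with nearly the usual number of samples. For an exactly sparse $v$, then, a general background changes which algorithms work and leaves the sample complexity essentially intact.

Exact sparsity is a fragile property, however. Lemma~11 of \cite{KSTZ26}, their barrier to deflation, shows that projecting out one slightly inaccurate component can make the next eigenvector fully dense. In applications one also expects a few variables to carry most of a principal component, with the remainder spread thinly over the others.

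\textbf{Models of sparse PCA.} We study the two models of \cite{KSTZ26} with one change. Say that a unit vector $v$ is \emph{$(s,\Delta)$-sparse} if some $s$ of its coordinates have squared mass at least $1-\Delta$.

\begin{model}[Spiked identity model]\label{model:spiked}
Fix $\gamma,\Delta\in(0,1)$. We observe $n$ i.i.d.\ samples from a sub-Gaussian distribution on $\R^d$ with covariance $\Sigma=vv^\top+(1-\gamma)(I-vv^\top)$, where $v$ is $(s,\Delta)$-sparse.
\end{model}

\begin{model}[General model]\label{model:general}
Fix $\gamma,\Delta\in(0,1)$. We observe $n$ i.i.d.\ samples from a sub-Gaussian distribution on $\R^d$ whose covariance $\Sigma$ has $\lam_1(\Sigma)\ge1$, $\lam_2(\Sigma)\le1-\gamma$, and an $(s,\Delta)$-sparse top eigenvector $v$.
\end{model}

The \emph{risk} of an estimator $\hu$ is the worst case over the model of $\E\sin^2\angle(\hu,v)$. The dense part of $v$ cannot be learned from $o(d)$ samples, so the natural target is risk $\Delta$. In Model~\ref{model:spiked} this is easy to reach. There $u^\top\Sigma u=1-\gamma+\gamma\ip uv^2$ for unit $u$, so the $s$-sparse direction of largest sample variance has risk $\Delta+\eps$ after $O(s\log(ed/s))$ samples.

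\textbf{The semi-random lens.} Model~\ref{model:general} arises from Model~\ref{model:spiked} when an adversary raises the signal eigenvalue and lowers the noise eigenvalues. As pointed out in \cite{KSTZ26}, this is a monotone change in the sense of semi-random models \cite{BS95,FK01}, and it appears only to help. But the adversary can use the dense part of $v$ to cancel the signal that its sparse part shows. Once $\Delta>\gamma$, the heavy coordinates need not have more variance than any others, alone or in combination. Maximizing variance over sparse directions is then useless, even with infinitely many samples. This leads to our question.
\[
\textit{How well can $v$ be estimated from $o(d)$ samples under Model~\ref{model:general}, and by what method?}
\]

\subsection{Contributions}

We answer this question for fixed $\gamma$ and $\Delta$. Put $L:=s\log(ed/s)$, and define
\begin{equation}\label{eq:scales}
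n_q:=d^{\,1-1/q}L^{1/q}\quad(q\ge1),\qquad\quad \gamma_q:=\tanh^2\!\big(q\artanh\sqrt\gamma\big)\quad(q\ge0).
\end{equation}
The sample sizes $n_1=L$, $n_2=\sqrt{dL},\dots$ increase to $d$, and we set $n_0:=0$. The numbers $\gamma_0=0$, $\gamma_1=\gamma$, $\gamma_2=4\gamma/(1+\gamma)^2,\dots$ increase to $1$. They are the eigengaps obtained by Chebyshev acceleration of degree $q$. Finally, let
\begin{equation}\label{eq:Rq}
R_q:=\begin{cases}\frac12\Big(1+\Delta-\sqrt{(1-\Delta\gamma_q)(1-\Delta/\gamma_q)}\Big)&\text{if }\Delta<\gamma_q,\\[2pt] 1&\text{if }\Delta>\gamma_q.\end{cases}
\end{equation}

\textbf{The minimax risk.} Our main result identifies the risk on each scale, including its constant.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $q\ge0$, $\Delta\ne\gamma_q$ and $2\le s\ll d$. If $n_q\ll n\ll n_{q+1}$, the minimax risk under Model~\ref{model:general} is $R_q+o(1)$. The lower bound holds for Gaussian samples.
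\end{theorem}

Let $q_0$ be the least $q$ with $\gamma_q>\Delta$. Away from the boundary cases, nontrivial estimation takes $\Theta(n_{q_0})$ samples. For $s=\mathrm{polylog}(d)$ and $\Delta>\gamma$, the monotone adversary thus raises the sample complexity from $\mathrm{polylog}(d)$ to at least $\sqrt d$. Moreover $R_q>\Delta$ for every $q$. So for such $s$, and however small $\Delta$ is, even $d^{0.99}$ samples do not give the accuracy that Model~\ref{model:spiked} offers from $\mathrm{polylog}(d)$. Table~\ref{tab} lists some values at the gap $\gamma=0.1$ used in \cite{KSTZ26}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
&\multicolumn{4}{c}{Model~\ref{model:general}}&Model~\ref{model:spiked}\\
$\log n/\log d$&$(0,\frac12)$&$(\frac12,\frac23)$&$(\frac23,\frac34)$&$(\frac34,\frac45)$&$(0,1)$\\
\midrule
$\Delta=0.05$&0.172&0.068&0.054&0.051&0.05\\
$\Delta=0.2$&1&0.296&0.221&0.205&0.2\\
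$\Delta=0.4$&1&1&0.461&0.415&0.4\\
\bottomrule
\end{tabular}
\caption{The limiting minimax risk \eqref{eq:Rq} for $\gamma=0.1$ and $2\le s\le d^{o(1)}$. The last column is the risk achieved under a spherical background.}\label{tab}
\end{table}

The upper bound is attained by Algorithm~\ref{alg}. As in \cite{KSTZ26}, it uses fresh samples for each multiplication and allows a support larger than $s$. The difference is that it multiplies $q$ times \emph{without truncating}. The signal passes through the dense coordinates and returns to the heavy ones, and each extra multiplication inflates the noise by $\sqrt{d/n}$. Below, $p_j$ is the degree-$j$ Chebyshev polynomial rescaled to $[0,1-\gamma]$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathsf{ChebGrow}(\{x_i\}_{i\in[n]},s,q_0,q,F,\delta,J)$}\label{alg}
\textbf{Input:} samples, sparsity $s$, degrees $q_0\le q$, initial set $F\subseteq[d]$, tolerance $\delta$, $J\in\mathbb N$\;
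$\hS_1,\dots,\hS_q\gets$ sample covariances of $q$ disjoint batches of size $\lfloor n/q\rfloor$\;
$\hM_0\gets I$, and $\hM_j\gets\hS_j\hM_{j-1}$ for $j\in[q]$\;
For a polynomial $p(x)=\sum_{j\le q}c_jx^j$, write $\hp:=\frac12\sum_jc_j(\hM_j+\hM_j^\top)$\;
\For{$i=0,1,\dots,J$}{
 $\hB\gets(1-\frac iJ)\,\hp_{q_0}+\frac iJ\,\hp_q$\;
 \Repeat{$\norm g\le\delta$}{
  $u\gets$ top unit eigenvector of $\hB_{F\times F}$, padded with zeros\;
  $g\gets\Top_s\big((\hB u)_{F^c}\big)$\;
  \lIf{$\norm g>\delta$}{$F\gets F\cup\supp(g)$}
 }
}
\Return{$u$}
\end{algorithm}

The lower bound must show that, below $n_{q+1}$ samples, the data reveal essentially nothing about the heavy coordinates beyond the sparse quadratic forms of $\Sigma,\dots,\Sigma^q$. This means comparing two mixtures of Gaussians, each of which is far from every fixed Gaussian once $n\gg\sqrt d$. A second-moment comparison with a simple reference measure is too weak in that range. We instead plant the dense directions in the \emph{precision} matrix, and tilt their prior so that the determinant in the likelihood cancels. The dense directions can then be integrated out exactly (Proposition~\ref{prop:hide}). What remains, conditionally on the dense coordinates, is a spiked model with signal strength $O((n/d)^{q/2})$.

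\textbf{Polynomial time.} The same representation settles the computational question. Let
\[
\tn_q:=d^{\,1-1/q}(s^2\log d)^{1/q}.
\]

\begin{theorem}[Informal, see Theorem~\ref{thm:efficient} and Corollary~\ref{cor:hard}]
Suppose that $s^2\log d\le d$ and $\gamma_{q_0-1}<\Delta<\gamma_{q_0}$. If $n\gg\tn_{q_0}$, a polynomial-time algorithm attains the risk in Theorem~\ref{thm:informal}. If $n\le d^{-\Omega(1)}\tn_{q_0}$, no polynomial-time algorithm has risk bounded below $1$, unless the $s^2$ barrier can be broken for exactly sparse spiked identity covariances.
\end{theorem}

Theorem~\ref{thm:informal} also extends to isolated eigenvectors anywhere in the spectrum (Section~\ref{ssec:other}). We do not treat the boundary cases $\Delta=\gamma_q$, or the risk within a constant factor of each $n_q$. Our polynomial-time algorithm solves one semidefinite program (SDP) to find its initial set, and it would be interesting to replace this step by a combinatorial one.

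\subsection{Related work}

\noindent\textbf{Approximate sparsity.} Minimax rates are known for eigenvectors in $\ell_r$ balls with $r<2$, for spiked \cite{BJNP13,CMW13} and for general \cite{VL13} covariances. In those classes the tail of $v$ vanishes as the support is enlarged, so the effect studied here does not occur. The guarantees in \cite{VCLR13,KSTZ26} cited above assume exact sparsity. Iakovidis and Pensia \cite{IP26} show that the restarted truncated power method can fail when the leading eigenvector is not sparse. They give fast algorithms that certify large sparse quadratic forms, a different task from estimating $v$ when $\Delta>\gamma$.

\noindent\textbf{Moment methods.} Kong and Valiant \cite{KV17,KV18} used unbiased estimates of powers of $\Sigma$ to learn its spectrum and the explained variance in regression from $o(d)$ samples. Exponents of the form $1-1/q$ already appear there, and our matrices $\hM_j$ are a split-sample form of their estimators. Pairing polynomial approximation with moment-matching priors is a standard route to lower bounds for functionals \cite{LNS99,WY19}, and it is used in \cite{KV18}. These are the closest precedents for our techniques. The tilted prior is what lets us obtain the exact thresholds, the exact risk and an efficient reduction.

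\noindent\textbf{Numerical linear algebra.} Chebyshev filtering is classical \cite{Saad11}. The first expression in \eqref{eq:Rq} is the optimal Rayleigh--Ritz error bound of Sleijpen, van den Eshof and Smit \cite{SES03}, evaluated at the gap $\gamma_q$. Lemma~\ref{lem:ritz} is their bound, with a short proof. Our result shows that this bound on one numerical method is also the limit for all statistical estimators. Greedy growth of the support appears in \cite{dBE08}.

\noindent\textbf{Semi-random models and hardness.} Moitra, Perry and Wein \cite{MPW16} showed that a monotone adversary shifts the information-theoretic threshold for community detection by a constant factor. In our problem the shift is polynomial in $d$. Evidence for the $s^2$ barrier in the spiked identity model includes reductions from planted clique \cite{BR13,BB19} and low-degree lower bounds \cite{DKWB24}.

\section{Preliminaries}\label{sec:prelim}

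\textbf{Notation.} We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_1,\norm\cdot_\infty$ for entrywise norms. The vector $\Top_s(u)$ keeps the $s$ largest entries of $u$ in magnitude, and $u_F$ keeps the entries in $F$. The matrix $A_{F\times F}$ is a principal submatrix, and $A\oplus B$ is block diagonal. A distribution is \emph{sub-Gaussian} if $\E e^{\ip ux}\le e^{2\norm u^2}$ for all $u$. This forces mean zero and $\norm\Sigma\le4$, and it includes every $\Nor(0,\Sigma)$ with $\norm\Sigma\le4$.

Estimators output unit vectors, may be randomized, and may depend on $s,\gamma,\Delta$. The minimax risk under Model~\ref{model:general} is $\Risk(n,d,s)$. Constants, including those in $O(\cdot)$, never depend on $n,d,s$. Running times count arithmetic operations on real numbers.

\textbf{Chebyshev polynomials.} Let $\mathsf T_q$ be the Chebyshev polynomial of the first kind. Set
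\[
p_q(x):=\mathsf T_q\Big(\frac{2x}{1-\gamma}-1\Big),\qquad T_q:=p_q(1)=\cosh\big(2q\artanh\sqrt\gamma\big)=\frac{1+\gamma_q}{1-\gamma_q}.
\]
Then $|p_q|\le1$ on $[0,1-\gamma]$ and $p_q\ge T_q$ on $[1,\infty)$. For $T>\frac{1+\Delta}{1-\Delta}$, define
\begin{equation}\label{eq:rho}
\rho(T):=\frac12\Big(1+\Delta-\sqrt{(1-\Delta)^2-4\Delta/(T^2-1)}\Big).
\end{equation}
We have $\Delta<\gamma_q$ exactly when $T_q>\frac{1+\Delta}{1-\Delta}$. In that case $R_q=\rho(T_q)$, because $T_q^2-1=4\gamma_q/(1-\gamma_q)^2$.

\textbf{Probabilistic facts.} The first two facts follow from Bernstein's inequality and standard net arguments \cite[Chapters 2 and 4]{Ver18}. In both, $C$ is a universal constant.

\begin{fact}\label{fact:cov}
Let $\hS$ be the sample covariance of $b$ i.i.d.\ sub-Gaussian vectors in $\R^d$ with covariance $\Sigma$. For fixed $a,z\in\R^d$ and $1\le t\le b$, each of the following fails with probability at most $2e^{-t}$:
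\[
|a^\top(\hS-\Sigma)z|\le C\sqrt{t/b}\,\norm a\norm z,\qquad\norm{\hS}\le C(1+d/b).
\]
\end{fact}

\begin{fact}\label{fact:gauss}
Let $H\in\R^{a\times b}$ have independent centered Gaussian rows with covariances $\preceq I$. Then $\norm H\le C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. If the covariances equal $I$ and $b\le a$, then with the same probability every singular value is within $C(\sqrt b+t)$ of $\sqrt a$.
\end{fact}

\begin{fact}\label{fact:fano}
For probability measures $Q,Q'$ and an event $\mathcal E$, data processing gives
\[
Q(\mathcal E)\log(1/Q'(\mathcal E))\le\KL(Q\,\|\,Q')+\log2.
\]
If $\Psi,\Psi'$ have spectra in a fixed compact subset of $(0,\infty)$, then $\KL(\Nor(0,\Psi^{-1})\,\|\,\Nor(0,\Psi'^{-1}))=O(\norm{\Psi-\Psi'}_F^2)$.
\end{fact}

\section{Counterexamples}\label{sec:lower}

This section builds Gaussian instances of Model~\ref{model:general} that are hard for every estimator. We first construct a matrix of constant size in which the signal direction and a decoy direction have the same first $q$ moments. We then hide the auxiliary directions of many such matrices among the dense coordinates.

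\subsection{Matching moments}

\begin{lemma}\label{lem:gadget}
Let $q\ge0$, $\Delta\ne\gamma_q$ and $\eps>0$. There are $x_0,\dots,x_q\in(0,1-\gamma)$, $\lam\in(1,2)$, a probability vector $(\mu_0,\dots,\mu_q)$, and orthonormal $f_1,f_2\in\R^{q+2}$ with first coordinates $a_1,a_2\ge0$, such that the following hold for $\Lambda:=\diag(\lam,x_0,\dots,x_q)$.
\begin{enumerate}
\item $a_1^2+a_2^2>1-\Delta$ and $a_1^2\le1-R_q+\eps$.
\item For $0\le j\le q$, we have $f_1^\top\Lambda^jf_2=0$ and $f_2^\top\Lambda^jf_2=\sum_i\mu_ix_i^j$.
\item If $\Delta>\gamma_q$, then $a_1=0$ and $f_2^\top\Lambda^{q+1}f_2>\sum_i\mu_ix_i^{q+1}$. In this case we also have $f_1^\top\Lambda^jf_2=0$ and $f_1^\top\Lambda^jf_1=\sum_i\mu_ix_i^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a small $\iota>0$ and let $\lam:=1+\iota$. Let $p$ be $\mathsf T_q$ rescaled to $[\iota,1-\gamma-\iota]$, and choose $x_0<\dots<x_q$ in that interval with $p(x_i)=(-1)^{q-i}$. Put $T:=p(\lam)$, so that $T\to T_q$ as $\iota\to0$. The Lagrange weights $\nu_i:=\prod_{j\ne i}\frac{\lam-x_j}{x_i-x_j}$ have signs $(-1)^{q-i}$. Therefore
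\begin{equation}\label{eq:nu}
\sum_i\nu_ix_i^j=\lam^j\quad(0\le j\le q),\qquad\sum_i|\nu_i|=\sum_i\nu_ip(x_i)=T.
\end{equation}
In particular, the positive and negative parts $\nu^+$ and $\nu^-$ have total masses $\frac{T+1}2$ and $\frac{T-1}2$.

Suppose first that $\Delta>\gamma_q$. Set $a_1:=0$, $a_2^2:=\frac2{T+1}$, and
\[
f_1:=a_2\Big(0,\big(\sqrt{\nu_i^+}\big)_i\Big),\qquad f_2:=a_2\Big(1,\big(\sqrt{\nu_i^-}\big)_i\Big),\qquad\mu:=a_2^2\nu^+.
\]
Item 1 holds for small $\iota$ because $a_2^2\to1-\gamma_q$. The vectors $f_1,f_2$ are unit vectors with disjoint supports, and
\[
f_2^\top\Lambda^jf_2-\sum_i\mu_ix_i^j=a_2^2\Big(\lam^j-\sum_i\nu_ix_i^j\Big).
\]
This vanishes for $j\le q$. For $j=q+1$ it equals $a_2^2\prod_i(\lam-x_i)>0$, as one sees by applying \eqref{eq:nu} to $x^{q+1}-\prod_i(x-x_i)$. Items 2 and 3 follow.

Now suppose that $\Delta<\gamma_q$, and put $\Delta':=\Delta-\iota$. For small $\iota$ there are $a_1\ge a_2>0$ with
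\[
a_1^2+a_2^2=1-\Delta',\qquad a_1^2a_2^2=\Delta'/(T^2-1).
\]
By \eqref{eq:rho}, $a_1^2\to1-R_q$ as $\iota\to0$, which gives item 1. The two equations imply $(1-a_1^2)(1-a_2^2)=T^2a_1^2a_2^2$. Define the unit vectors
\[
f_1:=\Big(a_1,\big(\sqrt{(1-a_1^2)|\nu_i|/T}\big)_i\Big),\qquad f_2:=\Big(a_2,\big(-\sign(\nu_i)\sqrt{(1-a_2^2)|\nu_i|/T}\big)_i\Big).
\]
For $j\le q$, \eqref{eq:nu} gives $f_1^\top\Lambda^jf_2=a_1a_2(\lam^j-\sum_i\nu_ix_i^j)=0$. It also gives $f_2^\top\Lambda^jf_2=\sum_i\mu_ix_i^j$ for $\mu_i:=a_2^2\nu_i+(1-a_2^2)|\nu_i|/T$. The $\mu_i$ sum to $1$. They are nonnegative because $\frac{1-a_2^2}{a_2^2}\ge\frac{1-a_1^2}{a_1^2}$ and the product of these ratios is $T^2$, so the first ratio is at least $T$.
\end{proof}

\subsection{Hiding directions among the dense coordinates}\label{ssec:hide}

Split the $d=k+N$ coordinates into $k$ \emph{visible} and $N$ \emph{dense} ones. Write the $n\times d$ data matrix accordingly as $(Y\ Z)$. Let $\Omega$ be a positive definite matrix of size $k+m$, with blocks $\Omega_{11},\Omega_{12},\Omega_{21},\Omega_{22}$. For $W\in\R^{N\times m}$, define
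\[
\Theta_W:=I_d+(I_k\oplus W)(\Omega-I_{k+m})(I_k\oplus W)^\top.
\]
If $W$ has orthonormal columns, $\Theta_W$ is a copy of $\Omega\oplus I_{N-m}$ in which the last $m$ directions of $\Omega$ lie along those columns. For small $\eta$, put $\Psi(\eta):=\Omega_{11}-\Omega_{12}(\Omega_{22}+\eta I)^{-1}\Omega_{21}$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\big(\Psi(\eta)+\eta I\big)^{-1}=\big((\Omega+\eta I)^{-1}\big)_{11}.
\end{equation}
The next proposition says that, for a suitable random $W$, the visible data depend on $\Omega$ only through $\Psi(\eta)$ at small values of $\eta$.

\begin{proposition}\label{prop:hide}
Let $K\ge1$ and $0<\delta\le\frac1{6K^2}$. There are $C_1,c_1>0$ with the following property. Suppose that $n\ge1$, $n+m\le c_1N$, and $\Omega$ has spectrum in $[\frac1K,K]$. Put $h:=C_1(\sqrt{n/N}+m/N)$.

Then there is a prior on $\{W:\norm{W^\top W-I}\le\delta\}$ for which the following holds. Let $P$ be the law of $(W,Y,Z)$ when $W$ is drawn from this prior and the rows of $(Y\ Z)$ are i.i.d.\ $\Nor(0,\Theta_W^{-1})$. Then $P$ is within total variation distance $\delta$ of a law $Q$ with three properties.
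\begin{enumerate}
\item The law of $Z$ does not change if $\Omega$ is conjugated by $O\oplus I_m$, for any orthogonal $O\in\R^{k\times k}$.
\item Let $Z=\sum_{t\le n}\sqrt{Ng_t}\,\ell_tr_t^\top$ be a singular value decomposition, and let $\eta_t:=\frac1{g_t}-1$. Then $|\eta_t|\le h$. Given $Z$, the vectors $y_t:=Y^\top\ell_t$ are independent, and $y_t\sim\Nor(0,\Psi(\eta_t)^{-1})$.
\item Let $z\in\R^m$ be fixed, and let $u\in\R^N$ be computed from $(Y,Z)$ and independent randomness. If $\norm z,\norm u\le1$, then $\E_Q\ip u{Wz}^2\le C_1n/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose $C_1$ large and then $c_1$ small, so that in particular $h\le\frac1{2K}$. Let
\[
\mathcal G:=\{W:\norm{W^\top W-I}\le\delta\},\qquad\mathcal T:=\{Z:\norm{ZZ^\top/N-I}\le h/2\},
\]
and consider the function
\[
f(W,Y,Z):=\exp\Big(-\tfrac N2\norm W_F^2-\tfrac12\Tr\big((Y\ Z)\,\Theta_W\,(Y\ Z)^\top\big)\Big).
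\]
Let $P$ have density proportional to $f\cdot\mathbf 1(W\in\mathcal G)$, and let $Q$ have density proportional to $f\cdot\mathbf 1(Z\in\mathcal T)$. The next two paragraphs show that both are integrable.

\emph{The law $P$.} For $W\in\mathcal G$, the matrix $\overline W:=W(W^\top W)^{-1/2}$ has orthonormal columns and satisfies $\norm{W-\overline W}\le\delta$. Hence
\begin{equation}\label{eq:theta}
\norm{\Theta_W-\Theta_{\overline W}}\le3K\delta,\qquad\text{and so}\qquad\Theta_W\succeq\tfrac1{2K}I.
\end{equation}
Thus $P$ has the stated form, with prior density proportional to $e^{-N\norm W_F^2/2}\det(\Theta_W)^{-n/2}$ on $\mathcal G$.

\emph{The law $Q$.} Fix $Z\in\mathcal T$. Then $|g_t-1|\le h/2$, so $|\eta_t|\le h$. Put $\zeta_t:=W^\top Z^\top\ell_t=\sqrt{Ng_t}\,W^\top r_t$. Let $W_\perp$ be $W$ with its columns projected orthogonally to $r_1,\dots,r_n$. Then
\begin{equation}\label{eq:W}
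W=W_\perp+\sum_t\frac{r_t\zeta_t^\top}{\sqrt{Ng_t}},\qquad N\norm W_F^2=N\norm{W_\perp}_F^2+\sum_t\frac{\norm{\zeta_t}^2}{g_t}.
\end{equation}
Evaluating the trace in $f$ in the basis $(\ell_t)$ gives
\[
-2\log f=\norm Z_F^2+N\norm{W_\perp}_F^2+\sum_t\begin{pmatrix}y_t\\\zeta_t\end{pmatrix}^{\!\top}\Omega_t\begin{pmatrix}y_t\\\zeta_t\end{pmatrix},\qquad\Omega_t:=\Omega+\eta_t(0_k\oplus I_m)\succeq\tfrac1{2K}I.
\]
So, given $Z$, the matrix $W_\perp$ and the pairs $(y_t,\zeta_t)\sim\Nor(0,\Omega_t^{-1})$ are all independent. In an orthonormal basis of the complement of $r_1,\dots,r_n$, the matrix $\sqrt NW_\perp$ is an $(N-n)\times m$ standard Gaussian matrix.

The marginal precision of $y_t$ is the Schur complement $\Psi(\eta_t)$, which proves item 2. Integrating out $W$ and $Y$ shows that the density of $Z$ on $\mathcal T$ is proportional to
\[
e^{-\norm Z_F^2/2}\prod_tg_t^{-m/2}\det(\Omega_t)^{-1/2}.
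\]
These determinants are invariant under conjugation by $O\oplus I_m$, which proves item 1. For item 3, $u$ is independent of $W_\perp$ given $Z$, so \eqref{eq:W} gives
\[
\E\ip u{Wz}^2\le\frac2N+\frac2N\sum_t\E\frac{\ip{\zeta_t}z^2}{g_t}\le\frac{2+8Kn}N.
\]

\emph{The distance.} The laws $P$ and $Q$ coincide after conditioning on $\{W\in\mathcal G,Z\in\mathcal T\}$. Their total variation distance is therefore at most $P(Z\notin\mathcal T)+Q(W\notin\mathcal G)$.

Under $P$, fix $W\in\mathcal G$. The matrix $\Theta_W$ acts as the identity on $\{0\}\times\mathrm{range}(W)^\perp$. Hence $ZZ^\top=H_1H_1^\top+H_2H_2^\top$, where $H_1$ is an $n\times(N-m)$ standard Gaussian matrix and $H_2\in\R^{n\times m}$ has independent Gaussian rows of covariance $\preceq2KI$. By Fact~\ref{fact:gauss}, with probability at least $1-\delta/2$ we have $\norm{ZZ^\top/N-I}=O(\sqrt{n/N}+m/N)$. The constant depends only on $K$ and $\delta$, and we take $C_1$ to be at least twice it.

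Under $Q$, fix $Z\in\mathcal T$. By \eqref{eq:W}, $W^\top W=W_\perp^\top W_\perp+\frac1N\sum_t\zeta_t\zeta_t^\top/g_t$. By Fact~\ref{fact:gauss}, with probability at least $1-\delta/2$ this is within $O(\sqrt{(n+m)/N})$ of $I$. For small $c_1$, this implies $W\in\mathcal G$.
\end{proof}

\textbf{The instances.} Fix the objects of Lemma~\ref{lem:gadget}. Let $G_1$ be $\Lambda$ written in an orthonormal basis that begins with $f_1,f_2$, and call those two coordinates visible. Let $G_0$ be $\diag(x_0,\dots,x_q)$ written in an orthonormal basis that begins with $(\sqrt{\mu_i})_i$, and call that coordinate visible. Let $G$ be the direct sum of $G_1$ and $k-2$ copies of $G_0$, with the $k$ visible coordinates listed first. There are $m=q(k-1)$ other coordinates. The top eigenvector of $G$ is $(a_1e_1+a_2e_2,\,z)$ for some $z\in\R^m$.

Let $\beta:=\frac{1-\gamma}2$. For an orthogonal $O\in\R^{k\times k}$ and a shift $0\le\tau\le\delta$, set
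\begin{equation}\label{eq:instance}
G_O:=(O\oplus I)G(O\oplus I)^\top,\qquad\Omega:=\beta G_O^{-1}-\tau I,\qquad\Sigma:=\beta\,\Theta_W^{-1}.
\end{equation}
The shift is needed only in Section~\ref{ssec:barrier}. Choose $K$ so that $\beta G^{-1}$ has spectrum in $[\frac2K,K]$. Then $K$ depends only on the objects of Lemma~\ref{lem:gadget}, and Proposition~\ref{prop:hide} applies to $\Omega$. The samples given to the estimator are the rows of $\sqrt\beta\,(Y\ Z)$.

\begin{lemma}\label{lem:member}
Suppose that $a_1Oe_1+a_2Oe_2$ has at most $s$ nonzero entries and $\norm{W^\top W-I}\le\delta$. If $\delta$ is small enough, then $\Nor(0,\Sigma)$ belongs to Model~\ref{model:general}, and its top eigenvector satisfies, up to sign,
\[
\norm{v-(a_1Oe_1+a_2Oe_2,\,Wz)}=O(\delta).
\]
The bound on $\delta$ and the implied constant depend only on $\gamma$, $\Delta$ and the objects of Lemma~\ref{lem:gadget}.
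\end{lemma}

\begin{proof}
Let $E:=I_k\oplus\overline W$. By \eqref{eq:theta}, $\Sigma$ is within $O(\delta)$ in operator norm of $EG_OE^\top+\beta(I-EE^\top)$. That matrix has top eigenvalue $\lam\in(1,2)$, with eigenvector $(a_1Oe_1+a_2Oe_2,\overline Wz)$. Its other eigenvalues lie in $\{x_0,\dots,x_q,\beta\}\subset(0,1-\gamma)$. Since $a_1^2+a_2^2>1-\Delta$, every requirement of the model holds for it strictly. Weyl's inequality and the Davis--Kahan theorem complete the proof.
\end{proof}

We can now compute $\Psi$ for these instances. Define a scalar and a $2\times2$ matrix by
\[
\phi(\eta):=\sum_i\frac{\mu_ix_i}{\beta+\eta x_i},\qquad\Phi_{ab}(\eta):=f_a^\top\Lambda(\beta I+\eta\Lambda)^{-1}f_b.
\]
For $\eta$ near $0$, the number $\phi$ and the eigenvalues of $\Phi$ are bounded above and away from zero. By \eqref{eq:schur},
\begin{equation}\label{eq:psi}
\Psi(\eta)=O\Big(\Phi(\eta-\tau)^{-1}\oplus\phi(\eta-\tau)^{-1}I_{k-2}\Big)O^\top-\eta I.
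\end{equation}
Since $\frac x{\beta+\eta x}=\sum_{j\ge0}(-\eta)^j(x/\beta)^{j+1}$, item 2 of Lemma~\ref{lem:gadget} gives
\begin{equation}\label{eq:match}
\Phi_{12}(\eta)=O(|\eta|^q),\qquad\Phi_{22}(\eta)-\phi(\eta)=O(|\eta|^q).
\end{equation}

\subsection{A lower bound for all estimators}

We need one estimate on random sparse vectors, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:smallball}
Let $\delta\in(0,1)$, $s\ge2$ and $k=\lceil\sqrt{sd}\rceil$. Let $w\in\R^k$ be the normalized indicator vector of a uniformly random $(s-1)$-subset of $\{2,\dots,k\}$. If $d/s$ is large enough in terms of $\delta$, then $\Pr[\ip uw^2\ge\delta]\le e^{-\delta L/32}$ for every fixed $u$ with $\norm u\le1$.
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $q\ge0$, $\Delta\ne\gamma_q$ and $\eps>0$. There are $c,C>0$ such that, if $2\le s\le d/C$ and $n\le c\,n_{q+1}$, every estimator has risk at least $R_q-2\eps$ over the Gaussian instances of Model~\ref{model:general}.
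\end{proposition}

\begin{proof}
We fix the objects of Lemma~\ref{lem:gadget}, then a small $\delta$, then a small $c$, and finally a large $C$. Extra samples can be ignored, so assume that $n=\lfloor c\,n_{q+1}\rfloor$. Since $L\le n_{q+1}\le d$, we have $s\le n\le cd$ for large $C$. Let $k:=\lceil\sqrt{sd}\rceil$ and $\tau:=0$. Then $N\ge d/2$ and $m\le q\sqrt{nd}$. So Proposition~\ref{prop:hide} applies, with $h=O(\sqrt{n/d})$ and an implied constant independent of $c$.

Draw $w$ as in Lemma~\ref{lem:smallball}, and choose an orthogonal $O$ with $Oe_1=e_1$ and $Oe_2=w$. By Lemma~\ref{lem:member}, the resulting instances belong to Model~\ref{model:general}. Let $P_w,Q_w$ be the laws given by Proposition~\ref{prop:hide}.

By item 1 of that proposition, the law of $Z$ under $Q_w$ does not depend on $w$. Define a reference law $Q_*$ for $(Y,Z)$ as follows. Draw $Z$ from that law, and then draw the $y_t$ independently as centered Gaussians with precisions $\Psi_*(\eta_t)$, where
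\[
\Psi_*(\eta):=\Big(\Phi_{11}(\eta)^{-1}\oplus\phi(\eta)^{-1}I_{k-1}\Big)-\eta I.
\]
This matrix is invariant under conjugation by $O$. By \eqref{eq:psi} and \eqref{eq:match}, $\Psi(\eta_t)-\Psi_*(\eta_t)$ has rank at most $2$ and norm $O(h^q)$. So, by Fact~\ref{fact:fano}, the divergence from $Q_*$ of the law of $(Y,Z)$ under $Q_w$ is
\[
O(nh^{2q})=O\big(n^{q+1}/d^q\big)=O(cL).
\]

Split the output of the estimator as $\hu=(u',u'')\in\R^k\times\R^N$. If the data were drawn from $Q_*$ independently of $w$, the event $\ip{u'}w^2\ge\delta$ would have probability at most $e^{-\delta L/32}$. By Fact~\ref{fact:fano}, its probability under $Q_w$, averaged over $w$, is at most
\[
\frac{O(cL)+\log2}{\delta L/32}\le\delta
\]
for small $c$ and large $C$. Also $\E_{Q_w}\ip{u''}{Wz}^2\le C_1n/N\le\delta$. Hence the variable
\[
\xi:=\min\{1,\ |\ip{u'}w|+|\ip{u''}{Wz}|\}
\]
has expectation $O(\sqrt\delta)$ under $Q_w$, averaged over $w$. The same is true under $P_w$, which is within distance $\delta$.

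Finally, Lemma~\ref{lem:member} gives $|\ip\hu v|\le a_1+\xi+O(\delta)$. Averaging over $w$, $W$ and the data,
\[
\E\ip\hu v^2\le a_1^2+O(\sqrt\delta)\le1-R_q+2\eps.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{ssec:minimax} analyzes Algorithm~\ref{alg} and determines the minimax risk. Sections~\ref{ssec:poly} and~\ref{ssec:barrier} give the matching bounds for polynomial time. Section~\ref{ssec:other} treats other eigenvectors. Throughout, $q_0$ is the least integer with $\gamma_{q_0}>\Delta$, and
\[
\kappa:=(1-\Delta)T_{q_0}-\Delta-1>0.
\]

\subsection{The minimax risk}\label{ssec:minimax}

We first bound the error of the matrices $\hM_j$ in Algorithm~\ref{alg}.

\begin{lemma}\label{lem:moments}
For $q\ge1$, $A\ge1$ and $\delta>0$, there is a $C$ such that each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $n\ge Cn_q$, then $\norm{(\hM_j-\Sigma^j)_{F\times F}}\le\delta$ for all $j\le q$ and all $|F|\le As$.
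\item If $1\le q'\le q$, $d\ge2$, $s^2\log d\le d$ and $n\ge C\tn_{q'}$, then $\norm{\hM_j-\Sigma^j}_\infty\le\delta/s$ for all $j\le q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b:=\lfloor n/q\rfloor$, let $1\le t\le b$, and fix unit vectors $u,u'$. The vector $z:=\hM_{i-1}u$ is independent of batch $i$. By Fact~\ref{fact:cov}, except with probability $O(e^{-t})$,
\[
\norm{\hS_iz}^2\le\norm{\hS_i}\cdot z^\top\hS_iz=O(1+d/b)\norm z^2.
\]
Iterating gives $\norm{\hM_{i-1}u}^2=O((1+d/b)^{i-1})$. Now write
\[
\hM_j-\Sigma^j=\sum_{i=1}^j\Sigma^{j-i}(\hS_i-\Sigma)\hM_{i-1},
\]
and apply the bilinear bound of Fact~\ref{fact:cov} to each term, conditionally on the earlier batches. Except with probability $O(e^{-t})$, for all $1\le j\le q$,
\[
\big|u'^\top(\hM_j-\Sigma^j)u\big|^2=O\Big(\frac tb+\frac{t\,d^{j-1}}{b^j}\Big).
\]
For item 1, take a union bound over the sets $F$ and over pairs from a $\frac14$-net of the unit sphere of $\R^F$. There are $e^{O(L)}$ choices, so $t=O(L)$ suffices. The bound is small because $L\le n_j\le n_q$. For item 2, take a union bound over pairs of basis vectors with $t=O(\log d)$, and use $s^2\log d\le\tn_j\le\tn_{q'}$.
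\end{proof}

The next lemma is the bound of \cite{SES03} in the case that we need.

\begin{lemma}\label{lem:ritz}
Let $T>\frac{1+\Delta}{1-\Delta}$. Let $B$ be symmetric, with a unit eigenvector $v$ of eigenvalue at least $T$ and all other eigenvalues in $[-1,1]$. Let $V$ be a subspace of dimension at most $2$ containing a unit vector $w$ with $\ip wv^2\ge1-\Delta$. Then the top eigenvector $u_1$ of the compression of $B$ to $V$ satisfies $\sin^2\angle(u_1,v)\le\rho(T)$.
\end{lemma}

\begin{proof}
If $\dim V=1$, the claim holds because $\rho(T)\ge\Delta$. Otherwise let $u_1,u_2$ be orthonormal eigenvectors of the compression, with eigenvalues $b_1\ge b_2$. Put $\alpha_i:=\ip{u_i}v$ and $\alpha:=\alpha_1^2+\alpha_2^2\ge1-\Delta$. Split each $u_i$ into its components along $v$ and orthogonal to $v$. The equation $u_1^\top Bu_2=0$ then gives $T^2\alpha_1^2\alpha_2^2\le(1-\alpha_1^2)(1-\alpha_2^2)$. Equivalently,
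\[
(T^2-1)\alpha_1^2\alpha_2^2\le1-\alpha\le\Delta.
\]
Let $y:=(\alpha_1u_1+\alpha_2u_2)/\sqrt\alpha$ and $y':=(\alpha_2u_1-\alpha_1u_2)/\sqrt\alpha$. Since $\ip yv^2=\alpha$ and $y'\perp v$, we have $y^\top By\ge\alpha T-(1-\alpha)>1\ge y'^\top By'$. The difference of these two quadratic forms is $(\alpha_1^2-\alpha_2^2)(b_1-b_2)/\alpha$, so $\alpha_1^2>\alpha_2^2$. Therefore
\[
\alpha_1^2=\tfrac12\Big(\alpha+\sqrt{\alpha^2-4\alpha_1^2\alpha_2^2}\Big)\ge1-\rho(T).\qedhere
\]
\end{proof}

We now show that Algorithm~\ref{alg} reaches this bound from any initial set on which $p_{q_0}(\Sigma)$ has an eigenvalue noticeably above $1$.

\begin{proposition}\label{prop:grow}
Let $q\ge q_0$. There is a constant $J$ such that, for every sufficiently small $\delta>0$, there is an $A$ with the following property. Suppose that
\begin{equation}\label{eq:good}
\norm{(\hp_j-p_j(\Sigma))_{F\times F}}\le\delta\qquad\text{for }j\in\{q_0,q\}\text{ and all }|F|\le As,
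\end{equation}
and that the initial set $F_0$ satisfies
\begin{equation}\label{eq:init}
|F_0|\le s/\delta^4,\qquad\lam_1\big(p_{q_0}(\Sigma)_{F_0\times F_0}\big)\ge1+\kappa/2.
\end{equation}
Then Algorithm~\ref{alg} stops after $O(1)$ iterations, and its output satisfies $\sin^2\angle(u,v)\le R_q+12\delta/\kappa$.
\end{proposition}

\begin{proof}
Choose $H$ so that $|p_{q_0}|,|p_q|\le H-1$ on $[0,4]$, and let $J:=\lceil8H/\kappa\rceil$. Put
\[
B_i:=(1-\tfrac iJ)\,p_{q_0}(\Sigma)+\tfrac iJ\,p_q(\Sigma),\qquad w:=\Top_s(v)/\norm{\Top_s(v)}.
\]
Each $B_i$ has the eigenvector $v$ with eigenvalue at least $T_{q_0}$, and its other eigenvalues lie in $[-1,1]$. Hence
\begin{equation}\label{eq:w}
w^\top B_iw\ge(1-\Delta)T_{q_0}-\Delta=1+\kappa,\qquad\norm{B_{i+1}-B_i}\le\kappa/4.
\end{equation}

\emph{Size of $F$.} While the sets involved have size at most $As$, the corresponding submatrices of $\hB$ have norm at most $H$. Consider an iteration that enlarges $F$. The compression of $\hB$ to the orthonormal pair $u,g/\norm g$ has off-diagonal entry $\norm g>\delta$. If its diagonal entries are $b,c$ and its top eigenvalue is $b'$, then $(b'-b)(b'-c)=\norm g^2$. So the enlargement raises $\lam_1(\hB_{F\times F})$ by at least $\delta^2/(2H)$. Each stage therefore has at most $4H^2/\delta^2$ enlargements. With $A:=\delta^{-4}+(J+1)(4H^2/\delta^2+1)+1$, induction shows that $|F|+s\le As$ throughout.

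\emph{One stage.} Suppose that stage $i$ starts with $\lam_1((B_i)_{F\times F})\ge1+\kappa/2$. This holds for $i=0$ by \eqref{eq:init}. Let $u$ and $F$ be the values at the end of the stage, and let $b:=u^\top B_iu$. By \eqref{eq:good}, $b\ge1+\kappa/2-2\delta\ge1+\kappa/4$.

Let $V:=\mathrm{span}(u,w)$. Every unit $y\in V$ has at most $s$ nonzero entries outside $F$. The vector $\hB u-(u^\top\hB u)u$ vanishes on $F$, so the stopping rule bounds its inner product with $y$ by $\delta$. With \eqref{eq:good}, this gives
\begin{equation}\label{eq:resid}
|y^\top(B_iu-bu)|\le3\delta\qquad\text{for all unit }y\in V.
\end{equation}
Suppose that $\dim V=2$, and let $u_1,u_2$ and $b_1\ge b_2$ be the eigenvectors and eigenvalues of the compression of $B_i$ to $V$. Then $b_1\ge1+\kappa$ by \eqref{eq:w}. Also $b_2\le1$, because $V$ contains a unit vector orthogonal to $v$. Taking $y=u_2$ in \eqref{eq:resid} gives
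\[
|\ip u{u_2}|\le\frac{3\delta}{b-b_2}\le\frac{12\delta}\kappa,\qquad\text{and so}\qquad b\ge b_1-2H\Big(\frac{12\delta}\kappa\Big)^2\ge1+\frac{3\kappa}4.
\]
If $\dim V=1$, we may take $u_1=u=\pm w$, and then $b\ge1+\kappa$. In both cases \eqref{eq:w} shows that the next stage starts with the required condition.

\emph{The output.} In the last stage, $B_J=p_q(\Sigma)$ has top eigenvalue at least $T_q$. Lemma~\ref{lem:ritz} gives $\sin^2\angle(u_1,v)\le R_q$. The claim follows from $\norm{uu^\top-u_1u_1^\top}\le12\delta/\kappa$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\gamma,\Delta\in(0,1)$, an integer $q\ge0$ with $\Delta\ne\gamma_q$, and $\eps>0$. There are $c,C>0$ such that the following hold.
\begin{enumerate}
\item If $n\ge Cn_q$, then $\Risk(n,d,s)\le R_q+\eps$.
\item If $2\le s\le d/C$ and $n\le c\,n_{q+1}$, then $\Risk(n,d,s)\ge R_q-\eps$, even if the samples are Gaussian.
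\end{enumerate}
\end{theorem}

\begin{proof}
Item 2 is Proposition~\ref{prop:lower}. Item 1 is trivial if $\Delta>\gamma_q$, so assume that $q\ge q_0$. By Lemma~\ref{lem:moments}, \eqref{eq:good} holds with probability at least $1-\delta$ once $C$ is large. Let $F_0$ maximize $\lam_1((\hp_{q_0})_{F\times F})$ over the sets of size $s$. By \eqref{eq:good} and \eqref{eq:w}, $\lam_1(p_{q_0}(\Sigma)_{F_0\times F_0})\ge1+\kappa-2\delta$, which gives \eqref{eq:init}. By Proposition~\ref{prop:grow}, the risk is at most $R_q+12\delta/\kappa+\delta$. Take $\delta$ small.
\end{proof}

\subsection{Estimation in polynomial time}\label{ssec:poly}

The matrices $\hM_j$ can be formed in time $O(nd^2)$. The only expensive step above is the search for $F_0$, and we replace it by the SDP of \cite{dGJL07}. The SDP is run at degree $q_0$, whatever the final degree $q$. This is why the extra factor of $s$ is paid only once.

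\begin{theorem}\label{thm:efficient}
Fix $\gamma,\Delta\in(0,1)$, $q\ge q_0$ and $\eps>0$. There are a constant $C$ and a polynomial-time algorithm whose risk under Model~\ref{model:general} is at most $R_q+\eps$ whenever $d\ge2$, $s^2\log d\le d$ and $n\ge C\max\{\tn_{q_0},n_q\}$.
\end{theorem}

\begin{proof}
Write $B:=p_{q_0}(\Sigma)$. By Lemma~\ref{lem:moments}, with probability at least $1-2\delta$ both \eqref{eq:good} and $\norm{\hp_{q_0}-B}_\infty\le\delta/s$ hold. Compute a feasible $X$ whose value is within $\delta$ of
\[
\max\big\{\ip{\hp_{q_0}}X:\ X\succeq0,\ \Tr X=1,\ \norm X_1\le s\big\},
\]
and let $F_0:=\{i:X_{ii}\ge\delta^4/s\}$. Then $|F_0|\le s/\delta^4$. By Proposition~\ref{prop:grow}, it remains to check the eigenvalue condition in \eqref{eq:init}.

The matrix $ww^\top$ is feasible, so \eqref{eq:w} gives $\ip{B-I}X\ge\kappa-3\delta>0$. Since $B-I$ is negative semidefinite on $v^\perp$, this forces $v^\top Xv>0$. Let $y:=Xv/\sqrt{v^\top Xv}$. The matrix $X-yy^\top$ is positive semidefinite and annihilates $v$, so its inner product with $B-I$ is at most zero. Therefore
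\[
y^\top(B-I)y\ge\kappa-3\delta,\qquad\norm y\le1.
\]
The entries of $X_{F_0^c\times F_0^c}$ are at most $\delta^4/s$ in magnitude, and their magnitudes sum to at most $s$. So this submatrix has Frobenius norm at most $\delta^2$. As $yy^\top\preceq X$, we get $\norm{y_{F_0^c}}\le\delta$. With $H$ as in Proposition~\ref{prop:grow},
\[
y_{F_0}^\top(B-I)y_{F_0}\ge\kappa-3\delta-2H\delta\ge\kappa/2.
\]
Since $\norm{y_{F_0}}\le1$, this proves \eqref{eq:init}.
\end{proof}

\subsection{Barrier for polynomial-time methods}\label{ssec:barrier}

Let $\mathsf{Spiked}(n,k,s,\theta)$ be the following problem. A vector $w\in\R^k$ is drawn uniformly among those with $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Given $n$ samples from $\Nor(0,I+\theta ww^\top)$, one must output a unit vector $\widehat w$. The \emph{overlap} achieved is $\E\ip{\widehat w}w^2$.

\begin{theorem}\label{thm:reduction}
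Fix $\gamma,\Delta\in(0,1)$, $q\ge0$ with $\Delta>\gamma_q$, and $\eps>0$. There is a $C$ with the following property. Let $1\le n\le d/C$, $k:=\lceil\sqrt{nd}\rceil\ge s$ and $\theta:=C(n/d)^{q/2}$. Then any $n$-sample estimator with risk at most $1-\eps$ over the Gaussian instances of Model~\ref{model:general} yields an algorithm for $\mathsf{Spiked}(n,k,s,\theta)$ with overlap at least $\eps/2$. The algorithm calls the estimator once, and uses $\mathrm{poly}(d)$ additional time and advice that does not depend on its input.
\end{theorem}

\begin{proof}
Use the instances \eqref{eq:instance} with a small $\delta$, with $\tau:=h$, and with any orthogonal $O$ such that $Oe_2=w$. Here $m\le q\sqrt{nd}$ and $h=O(\sqrt{n/d})$. So for large $C$, Proposition~\ref{prop:hide} applies and $\tau\le\delta$. Since $a_1=0$, Lemma~\ref{lem:member} shows that these instances belong to the model.

By item 3 of Lemma~\ref{lem:gadget}, $\Phi_{11}=\phi$ and $\Phi_{12}=0$. Items 2 and 3 also give, for some $c'>0$,
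\[
\Phi_{22}(\eta)-\phi(\eta)=c'(-\eta)^q+O(|\eta|^{q+1}).
\]
The shift ensures that $\eta_t-\tau\in[-2h,0]$, where this difference is nonnegative and $O(h^q)$. So \eqref{eq:psi} gives
\[
\Psi(\eta_t)^{-1}=\sigma_t^2\,(I+\theta_tww^\top),\qquad0\le\theta_t\le\theta,
\]
where $\sigma_t$ and $\theta_t$ are explicit functions of $Z$ alone.

The reduction is as follows. Draw $Z$ from its law under $Q$, which does not depend on $w$. Given the input samples $s_1,\dots,s_n$ and independent standard Gaussian vectors $s_1',\dots,s_n'$, set
\[
y_t:=\sigma_t\Big(\sqrt{\theta_t/\theta}\;s_t+\sqrt{1-\theta_t/\theta}\;s_t'\Big),\qquad Y:=\sum_t\ell_ty_t^\top.
\]
By item 2 of Proposition~\ref{prop:hide}, $(Y,Z)$ has exactly its law under $Q$. Run the estimator on $\sqrt\beta\,(Y\ Z)$ to obtain $(u',u'')\in\R^k\times\R^N$, and output a unit vector in the direction of $u'$.

Under $P$ we have $\E\ip\hu v^2\ge\eps$, and $|\ip\hu v|\le|\ip{u'}w|+|\ip{u''}{Wz}|+O(\delta)$. Passing from $P$ to $Q$ and using item 3 of Proposition~\ref{prop:hide}, as in the proof of Proposition~\ref{prop:lower}, gives $\E_Q\ip{u'}w^2\ge\eps-O(\sqrt\delta)\ge\eps/2$. Finally, $Z$ is independent of $w$, so some fixed value of $Z$ achieves at least this overlap. That value and its singular value decomposition form the advice.
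\end{proof}

We use the usual hardness conjecture for the spiked identity model, in its form for weak recovery by nonuniform algorithms. See \cite{BR13,BB19,DKWB24} for evidence.

\begin{conjecture}\label{conj}
Fix $\xi>0$. Let $k\to\infty$ with $n,s\le k$, $\theta=O(1)$ and $n\theta^2\le k^{-\xi}\min\{s^2,k\}$. Then no polynomial-time algorithm with polynomial advice achieves overlap $\Omega(1)$ in $\mathsf{Spiked}(n,k,s,\theta)$.
\end{conjecture}

\begin{corollary}\label{cor:hard}
Assume Conjecture~\ref{conj}. Let $\gamma_{q_0-1}<\Delta<\gamma_{q_0}$ and $\xi>0$. If $d\to\infty$ with $s^2\log d\le d$ and $1\le n\le d^{-\xi}\tn_{q_0}$, then every polynomial-time estimator has risk $1-o(1)$ under Model~\ref{model:general}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction} with $q=q_0-1$. We have $n\le d^{1-\xi}$ and $s\le\sqrt d\le k\le d$. Moreover
\[
n\theta^2=O\big(n^{q_0}/d^{q_0-1}\big)=O(s^2d^{-\xi}\log d),\qquad n\theta^2=O(n)=O(kd^{-\xi/2}).
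\]
A risk bounded below $1$ along a subsequence would therefore contradict Conjecture~\ref{conj} with exponent $\xi/3$.
\end{proof}

\subsection{Other eigenvectors}\label{ssec:other}

Theorem~\ref{thm:main} does not rely on $v$ being the leading eigenvector. Let $\calK\subset[0,3]$ be a finite union of nondegenerate closed intervals with $1\notin\calK$. Modify Model~\ref{model:general} so that the $(s,\Delta)$-sparse eigenvector $v$ has its eigenvalue in $[1-\iota,1+\iota]$ and all other eigenvalues lie in $\calK$. Redefine
\[
T_q:=\max\big\{p(1):\deg p\le q,\ |p|\le1\text{ on }\calK\big\},\qquad\gamma_q:=\frac{T_q-1}{T_q+1},
\]
and define $R_q$ by \eqref{eq:Rq}.

\begin{theorem}
Fix $\calK$, $\Delta\in(0,1)$, $q\ge0$ with $\Delta\ne\gamma_q$, and $\eps>0$. For every sufficiently small fixed $\iota>0$, both conclusions of Theorem~\ref{thm:main} hold in the modified model.
\end{theorem}

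\begin{proof}
For the upper bound, assume that $\Delta<\gamma_q$. Use an extremal polynomial $p$ in place of both $p_{q_0}$ and $p_q$. Then $p(\Sigma)$ has the eigenvector $v$ with eigenvalue at least $T_q-O(\iota)$, and its other eigenvalues lie in $[-1,1]$. Apart from a bound on the norm, Section~\ref{ssec:minimax} uses nothing else about this matrix. The claim follows from the continuity of $\rho$.

For the lower bound, shrink each interval of $\calK$ slightly to obtain a set $\calK'$ in its interior. Let $T$ be the extremal value for $\calK'$. Polynomials of degree at most $q$ form a finite-dimensional space, so $T\to T_q$ as $\calK'$ approaches $\calK$. By duality and Carath\'eodory's theorem, there are weights $\nu_i$ on at most $q+2$ points $x_i\in\calK'$ with $\sum_i|\nu_i|=T$ and $\sum_i\nu_ix_i^j=1$ for $j\le q$. These are the two identities in \eqref{eq:nu} with $\lam=1$. They are all that the proof of items 1 and 2 of Lemma~\ref{lem:gadget} requires. Take $\beta\in\calK'$ in \eqref{eq:instance}, and follow the eigenvector of eigenvalue $1$ in place of the top one. The rest of Section~\ref{sec:lower} is unchanged, apart from the constant in $m=O(k)$.
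\end{proof}

For example, if $\calK$ has points on both sides of $1$, then $T_1=1$ and $T_2>1$. So for every sufficiently small $\Delta>0$, estimating an interior eigenvector takes $\Theta(\sqrt{ds\log(d/s)})$ samples.

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Let $r:=s-1$ and $U:=\{i:u_i^2>\delta/(4r)\}$, so that $|U|\le4r/\delta$. The coordinates outside $U$ contribute at most $\sqrt\delta/2$ to $|\ip uw|$. Hence $\ip uw^2\ge\delta$ implies $\norm{w_U}^2\ge\delta/4$. That is, at least $j:=\lceil\delta r/4\rceil$ points of $\supp(w)$ lie in $U$. By a union bound, this has probability at most
\[
\binom rj\Big(\frac{|U|}{k-1}\Big)^j\le\Big(\frac{16e}{\delta^2}\cdot\frac r{k-1}\Big)^j\le\Big(\frac{16e}{\delta^2}\sqrt{\frac sd}\Big)^j.
\]
When $d/s$ is large, the last base is at most $(s/(ed))^{1/4}$. Since $j\ge\delta s/8$, the probability is at most $e^{-\delta L/32}$.
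\end{proof}

\end{document}
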